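\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\proof{\par\smallskip\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .4cm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Sk{\mathbb{S}^k_+}
\def\one{{\bf 1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE Conic Formulations of Integral Polytopes:\\[4pt]
An Exponential Gap between Block Orders\\[4pt]
$k$ and $k+1$ for Every $k\ge2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Many reformulation methods replace a semidefinite relaxation by a second-order cone or convex quadratic one. We ask whether small semidefinite blocks can always be traded for smaller ones when the set to be described is a polytope, and show that they cannot. For every fixed $k\ge2$ we construct integral polytopes in $\R^N$, with vertices of polynomial bit length, that have exact formulations of polynomial size with blocks of order $k+1$, while every formulation with blocks of order at most $k$ has size $2^{N^{\Omega(1)}}$. The lower bound allows arbitrary auxiliary variables and real coefficients. It also holds for relaxations that approximate all nonnegative linear costs within any finite factor. In particular, $3\times3$ blocks can be exponentially more economical on polytopes than linear, convex quadratic and second-order cone constraints together. The polytopes are base polytopes of supermodular functions and have exponentially large coordinates.
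\end{abstract}

\section{Introduction}

This paper studies descriptions of a convex set $P\subseteq\R^N$ of the form
\[
({\rm F}_k)\qquad P=\{x\mid \exists w:\ Ax+Bw=b,\ \ F_\ell(x,w)\succeq0,\ \ell=1,\ldots,r\},
\]
where each $F_\ell$ is an affine map into the symmetric matrices of order at most $k$. We call $({\rm F}_k)$ a formulation of {\em order} $k$ and {\em size} $r$.

The order determines what must be solved at each node of a branch-and-bound tree. Order one is linear programming. Order two is second-order cone programming, and covers convex quadratic constraints and the perspective terms $x_i^2/y_i$ used for semi-continuous variables \cite{fg}. Convexifications that treat $k$ indicator variables jointly use blocks of order $k+1$ \cite{ag}.

Lowering the order is therefore attractive, and it is sometimes free. Wu, Sun, Li and Zheng \cite{wu} showed that, for a given semi-continuous quadratic program, the best perspective bound is also attained by a linearly constrained convex quadratic relaxation. Their lift-and-convexification parameters depend on the objective. Ben-Tal and Nemirovski \cite{bn} showed that a block of order two can be approximated within $\epsilon$, for all objectives at once, by $O(\log(1/\epsilon))$ linear inequalities.

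How far can such reductions go? A curved set may need large blocks because of the shape of its boundary. The convex hull of a bounded pure integer program, however, is a polytope, and a polytope has formulations of every order. One might hope that all fixed orders are then equally efficient up to a polynomial. Our main result shows that this fails at every step from order two upwards.

\begin{thm}\label{main}
For every integer $k\ge2$ there are $c_k>0$ and, for infinitely many $N$, integral polytopes $P\subseteq\R^N_+$ with vertices of bit length $\poly(N)$, such that:
\begin{description}
\item[(a)] $P$ has a formulation of order $k+1$ with rational data of total bit length $\poly(N)$.
\item[(b)] Every formulation of $P$ of order $k$ has size at least $2^{N^{c_k}}$.
\item[(c)] The bound in {\rm(b)} holds for every convex set $P'\supseteq P$ such that $\inf_{P'}c^Tx>0$ whenever $c\in\{0,1\}^N$ and $\min_Pc^Tx>0$.
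\end{description}
\end{thm}

Part (c) covers all relaxations with a finite approximation factor for nonnegative costs. The case $k=2$ has the following consequence for quadratic reformulations.

\begin{cor}\label{qp}
The polytopes for $k=2$ are described by polynomially many linear inequalities and $3\times3$ blocks. The total number of variables and constraints is $2^{N^{\Omega(1)}}$ in each of the following:
\begin{description}
\item[(a)] any formulation of $P$ by linear, convex quadratic and second-order cone constraints;
\item[(b)] any program $\min\{c^Tx+q(x,w)\mid (x,w)\in Q\}$ whose value is $\min_Pc^Tx$ for all $c$, where the polyhedron $Q$ and the convex quadratic $q$ do not depend on $c$.
\end{description}
\end{cor}

The construction is explicit except for one threshold of polynomial bit length, which is chosen by the pigeonhole principle. We do not optimize $c_k$.

We review earlier work in \S2. In \S3, we turn a semidefinite identity into a polytope with a small formulation. In \S4, we build such an identity from the squared distances between points and polynomial curves. In \S5, we show that a small formulation of order $k$ would give a short certificate about these distances. In \S6, we prove that no such certificate exists and combine the results. Open questions are collected in \S7.

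{\it Notation:} We write $[n]=\{1,\ldots,n\}$, $x(C)=\sum_{e\in C}x_e$ and $(c)_a=c(c-1)\cdots(c-a+1)$. The cone of positive semidefinite $k\times k$ matrices is $\Sk$, and $\langle A,B\rangle=\tr AB$. Smaller blocks are padded with zeros when convenient. The uniform average over a finite set is $\avg$. Implied constants may depend on $k$.

\section{Literature review and related work}

Yannakakis \cite{yan} related linear formulations to factorizations of slack matrices, and Gouveia et al.\ \cite{gpt} extended this to cones. Fawzi \cite{faw} proved that $\mathbb{S}^3_+$ has no formulation of order two. Averkov \cite{ave} proved that $\mathbb{S}^{k+1}_+$ has none of order $k$; see also Saunderson \cite{sau}. These non-existence results concern sets with infinitely many extreme rays.

For polytopes, Fawzi and Parrilo \cite{fp} showed that the cut polytope needs exponential size at every fixed order. This does not separate the orders, since that polytope has no small semidefinite formulation at all \cite{lrs}. The recent bounds in \cite{kl,pp} likewise apply to all semidefinite formulations. Fawzi et al.\ \cite{fsp} found a polynomial gap between linear and semidefinite formulations of polytopes, and the survey \cite{psd} asks for a large gap. Braun et al.\ \cite{bfps} showed that some spectrahedra, with blocks of growing order, have no small linear approximation. Theorem \ref{main} includes an exponential gap between linear and semidefinite formulations of polytopes. Its main content is that the gap opens between any two consecutive fixed orders $k,k+1$ with $k\ge2$. We know of no earlier superpolynomial separation of this kind.

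Several of our tools come from earlier work. Matrices that count violations, minus an arbitrarily small shift, were studied by Hrube\v{s} \cite{hru} and are closely tied to the monotone linear programs of \cite{op}. The polytopes of \S3 are generalized permutahedra modelled on nestohedra \cite{pos}. The functional of \S4 combines Grigoriev's knapsack moments \cite{gri} with the usual local distributions for the pigeonhole principle. Decomposition into well-spread pieces goes back to \cite{glmwz,kmr}.

The closest argument to \S5 is due to Sheshadri \cite{she}, who proves lower bounds for Lov\'asz--Schrijver proofs and for monotone circuits with rational linear programming gates. That work uses spread families and hypercontractivity, and obtains exact zeros by projecting a parity vector. Lemma \ref{inner} uses the same three devices. We apply them to matrix-valued functions of unbounded range, through the duality argument of Lemma \ref{dec}. In \S6 we use the familiar $L^2$ smoothing of averages along curves, together with geometric cuttings \cite{cla,mat}.

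\section{From semidefinite identities to polytopes}

A semidefinite formulation usually describes a curved set. We place copies of such a set at widely separated scales, in such a way that their convex hull is a polytope.

\begin{thm}\label{poly}
Let $|E|=N\le t$, and let $g$ be an integer with $1\le g\le2^t$. Let $\lambda_i,\mu_j\in\Z^E$, and let $U_i,V_j$ be positive semidefinite integer matrices, where $i$ and $j$ run over nonempty sets. Assume that the matrices have a common block-diagonal pattern, with blocks of order at most $k+1$ and total order at most $t$, that all entries have absolute value at most $2^t$, and that
\begin{equation}\label{id}
\lambda_i^T\mu_j=g+\langle U_i,V_j\rangle\qquad\text{for all }i,j.
\end{equation}
Then there are an integer $\Lambda=2^{\poly(t)}$ and an integral polytope $P\subseteq[0,\Lambda^N]^E$ such that:
\begin{description}
\item[(a)] $P$ has a rational formulation of order $k+1$ and bit length $\poly(t)$.
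\item[(b)] For every $i$, $P$ has a point supported in $\supp\lambda_i$. For every $j$, the inequality $x(\supp\mu_j)\ge1$ holds on $P$.
\end{description}
\end{thm}

\proof
Let $\Pi$ consist of all $(\alpha,\lambda,U)$, with $U$ symmetric of the given pattern, that satisfy
\[
|\lambda_e|\le2^t\alpha_e,\quad \alpha_e\le1,\quad |U_{ab}|\le2^t,\quad
\lambda^T\mu_j=g+\langle U,V_j\rangle\ \text{ for all }j.
\]
A maximal independent subsystem of the equations suffices. Thus $\Pi$ is a nonempty rational polytope of bit length $\poly(t)$. The nonzero coordinates of its vertices have absolute value at least $2^{-t'}$, for some $t'=\poly(t)$.

For $C\subseteq E$, define
\[
{\rm val}(C)=\min\{\theta\mid (\alpha,\lambda,U)\in\Pi,\ \alpha(C)=0,\ U+\theta I\succeq0\},
\]
with $\min\emptyset=\infty$. This function is nondecreasing. By (\ref{id}), ${\rm val}(E\setminus\supp\lambda_i)\le0$. If $\alpha(\supp\mu_j)=0$, then $\langle U,V_j\rangle=-g$. Since $\tr V_j\le2^{2t}$, we get ${\rm val}(\supp\mu_j)\ge2^{-2t}$.

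Put $\delta=2^{-3t-1}$. As ${\rm val}$ takes at most $2^t$ values, there is $\theta\in\{0,\delta,\ldots,2^t\delta\}$ for which $(\theta,\theta+\delta]$ contains none of them. Let
\[
{\cal C}=\{C\mid {\rm val}(C)>\theta\},\qquad
{\cal A}=\{\alpha\mid \exists\lambda,U:\ (\alpha,\lambda,U)\in\Pi,\ U+\theta I\succeq0\}.
\]
The family ${\cal C}$ is closed under supersets. It contains every $\supp\mu_j$ and no $E\setminus\supp\lambda_i$. If $C\notin{\cal C}$, then some $\alpha\in{\cal A}$ satisfies $\alpha\le\one_{E\setminus C}$. We claim that, for a suitable integer $\Lambda=2^{\poly(t)}\ge2$,
\begin{equation}\label{margin}
\alpha(C)\ge1/\Lambda\qquad\text{for all }\alpha\in{\cal A},\ C\in{\cal C}.
\end{equation}
Write a witness $(\alpha,\lambda,U)$ as a convex combination of vertices of $\Pi$. The vertices outside the face $\alpha(C)=0$ have total weight $\nu\le2^{t'}\alpha(C)$. If $\nu=1$, we are done. Otherwise, deleting them and renormalizing changes $U$ by at most $\nu t2^{t+1}$ in operator norm. Hence $\theta+\delta<{\rm val}(C)\le\theta+\nu t2^{t+1}$, which gives (\ref{margin}).

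Set $f(C)=\Lambda^{|C|}$ for $C\in{\cal C}$, and $f(C)=0$ otherwise. For incomparable $C,C'$ we have $f(C\cup C')\ge2\max\{f(C),f(C')\}$. So $f$ is supermodular, and it is nondecreasing with $f(\emptyset)=0$. Define
\[
P=\{x\ge0\mid x(E)=\Lambda^N,\ \ x(C)\ge\Lambda^{|C|}\ \text{ for all }C\in{\cal C}\}.
\]
By Edmonds' greedy theorem \cite{edm}, the vertices of $P$ are given by $x_{e_a}=f(C_a)-f(C_{a-1})$, where $e_1,\ldots,e_N$ is an ordering of $E$ and $C_a=\{e_1,\ldots,e_a\}$. They are integral. Listing $E\setminus\supp\lambda_i$ first proves (b).

For $l\in[N]$, let $P_l$ be the set of all $x$ such that
\[
x(E)=\Lambda^N,\qquad x\ge\Lambda^l\alpha\ \text{ for some }\alpha\in{\cal A},\qquad
x(C)\ge\Lambda^{|C|}\ \text{ whenever }|C|\ge l.
\]
By (\ref{margin}), $P_l\subseteq P$. Conversely, take a vertex $x$ of $P$, and let $l$ be the first index with $C_l\in{\cal C}$. Its coordinates, in order, are
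\[
0,\ldots,0,\ \Lambda^l,\ \Lambda^{l+1}-\Lambda^l,\ \ldots,\ \Lambda^N-\Lambda^{N-1}.
\]
This sequence is nondecreasing, and its first $a$ terms sum to $\Lambda^a$ for $a\ge l$. Moreover, $x\ge\Lambda^l\one_{E\setminus C_{l-1}}$ and $C_{l-1}\notin{\cal C}$. Hence $x\in P_l$, and $P={\rm conv}(P_1\cup\cdots\cup P_N)$.

For $x\in[0,\Lambda^N]^E$, the sum of the $a$ smallest coordinates is at least $\Lambda^a$ if and only if there are $s,s_e\in[0,\Lambda^N]$ with $s_e\ge s-x_e$ and $as-\sum_es_e\ge\Lambda^a$. So each $P_l$ has a small formulation of order $k+1$ in which all variables are bounded. Homogenizing these formulations and adding them, as in disjunctive programming \cite{bal}, proves (a).
\endproof

The usual factorization argument \cite{yan,gpt} gives the following corollary.

\begin{cor}\label{fact}
Suppose that $P'\supseteq P$ has a formulation of order $k$ and size $r$, and that $\inf_{P'}x(\supp\mu_j)>0$ for all $j$. Then there are $\epsilon_j>0$ and $A_\ell(i),B_\ell(j)\in\Sk$ with
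\[
|\supp\lambda_i\cap\supp\mu_j|-\epsilon_j=\sum_{\ell=1}^{r+N}\langle A_\ell(i),B_\ell(j)\rangle.
\]
\end{cor}

\proof
Write $C=\supp\mu_j$, and let the infimum be $\Lambda^N\epsilon_j$. Restrict the formulation to the affine hull of its feasible set, and compress each block to its range at a relative interior point. Slater's condition then holds. Conic duality gives $B_\ell(j)\succeq0$ such that $\Lambda^{-N}x(C)-\epsilon_j=\sum_{\ell\le r}\langle F_\ell(x,w),B_\ell(j)\rangle$ for all feasible $(x,w)$. Evaluate this at a lift of the point $x^i$ from Theorem \ref{poly}(b). Then add the $N$ nonnegative products $(\one_{\supp\lambda_i}-\Lambda^{-N}x^i)_e(\one_C)_e$.
\endproof

\section{Construction of the instances}

Fix $k\ge2$. From now on $d$ is a sufficiently large integer, and
\[
D=4d+4,\quad L=d^2+1,\quad m=d^{10},\quad \Gamma=2^{d^3},\quad K=\Gamma^8,\quad g=(K^{k+1}\Gamma)^2.
\]
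Note that $2^{O(d^2)}=K^{o(1)}$.

\subsection{Points and curves}

Let ${\cal G}=[K]^2$. A {\em curve} is a real polynomial
\[
\varphi(\xi)=\sum_{i=0}^{k-1}c_i(\xi/K)^i,\qquad c_0\in[-kK,kK],\quad c_1,\ldots,c_{k-1}\in[0,K].
\]
For $w=0,\ldots,D$, its {\em slice} $w$ is $\{(\xi,\eta)\in{\cal G}\mid\eta=\lfloor\varphi(\xi)\rfloor+\Gamma w\}$. Its {\em slab} is the union of these slices.

For $p=(\xi,\eta)$, put $\hat p=(\eta,1,\xi,\ldots,\xi^{k-1})\in\Z^{k+1}$. Let $\hat\varphi$ be a nearest integer vector to $K^{k+1}(1,-c_0,-c_1/K,\ldots,-c_{k-1}/K^{k-1})$. Then $K^{-k-1}\hat p^T\hat\varphi$ is within $1$ of $\eta-\varphi(\xi)$, so
\begin{equation}\label{slice}
|g^{-1/2}\hat p^T\hat\varphi-w|\le2/\Gamma\qquad\text{on slice }w.
\end{equation}

Let $u=((a_l,p_l))_{l\in[L]}$ range over ${\cal U}=([m]\times{\cal G})^L$. Let $v=(\varphi_{l,a})_{l\in[L],a\in[m]}$ range over arrays of curves. Define
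\[
\Psi(u,v)=1+\frac1g\sum_{l=1}^L(\hat p_l^T\hat\varphi_{l,a_l})^2 .
\]
Thus $g\Psi-g$ is the sum of the inner products of the blocks $\one[a_l=a]\,\hat p_l\hat p_l^T$ and $\hat\varphi_{l,a}\hat\varphi_{l,a}^T$, which have order $k+1$. Expanding the positive and negative parts of their entries in binary gives
\[
g\Psi(u,v)=\sum_{t=1}^Te_t2^{j_t}\zeta_t,\qquad \zeta_t=\alpha_t(u)\beta_t(v).
\]
Here $\alpha_t,\beta_t$ take values in $\{0,1\}$, the signs $e_t$ and exponents $j_t\ge0$ are fixed, and $T,j_t\le\poly(d)$.

\subsection{A local system of equations}

Choose $J=\poly(d)$ larger than $\log_2g$ and all $j_t$. Consider the following equations in $s,r_1,\ldots,r_{J-1}$, where $r_0=r_J=0$:
\begin{equation}\label{carry}
r_j+\sum_{t:\,j_t=j}e_t\zeta_t+\one[2^j=g]\,s-2r_{j+1}=0,\qquad j=0,\ldots,J-1.
\end{equation}
The left-hand sides, weighted by $2^j$, sum to $g\Psi+gs$. The real solution is
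\begin{equation}\label{sol}
s=-\Psi,\qquad r_j=2^{-j}\Big(\sum_{t:\,j_t<j}e_t2^{j_t}\zeta_t+\one[g<2^j]\,gs\Big).
\end{equation}

We now encode (\ref{carry}) with binary variables. Let $h=2(T+D)+1$. Represent $s$, and each $h+r_j$, as the sum of a group of $2h$ binary {\em tokens}. The groups of $r_0$ and $r_J$ are frozen at $h$ ones and $h$ zeros. Let $H_j$ be $3h$ plus the number of negative signs $e_t$ in equation $j$. The left-hand side of that equation becomes $\sum_{i=1}^{I_j}\ell_i-H_j$. Each literal $\ell_i$ is a token, a negated token, a constant, $\zeta_t$ or $1-\zeta_t$. The negated tokens of $r_{j+1}$ are listed twice.

For equation $j$, write $I=I_j$ and $H=H_j$. Call $i\in[I]$ a {\em pigeon} and $c\in[H]$ a {\em hole}. Introduce bits $z'_{ic}$ and $z''_{ic}$, with boundary values $z'_{i0}=\ell_i$, $z'_{iH}=0$, $z''_{0c}=1$ and $z''_{Ic}=0$. Impose the {\em cell equations}
\begin{equation}\label{cell}
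(z'_{i,c-1}-z'_{ic})-(z''_{i-1,c}-z''_{ic})=0,\qquad i\in[I],\ c\in[H].
\end{equation}
Their left-hand sides sum to $\sum_i\ell_i-H$.

Let $z\in\{0,1\}^n$ collect all unfrozen tokens and all non-boundary bits. Then $3d\le n\le\poly(d)$. Each cell involves at most four coordinates of $z$ and at most one $\zeta_t$. Let $\viol(\zeta,z)$ be the number of violated cell equations.

Finally, let $M=n^{11}$. For a vector of pointers $b\in[M]^n$ and a table $y\in\{0,1\}^{n\times M}$, write $y_b=(y_{i,b_i})_{i\in[n]}$.

\begin{thm}\label{inst}
There are data as in Theorem \ref{poly}, indexed by $i=(u,b)$ and $j=(v,y)$, with $d\le N\le t\le\poly(d)$, such that
\[
|\supp\lambda_i\cap\supp\mu_j|=\viol(\zeta(u,v),y_b).
\]
\end{thm}

\proof
An element of $E$ consists of a cell, a pointer in $[M]$ for each coordinate of $z$ in that cell, and a value of $\alpha_t$ if the cell involves $\zeta_t$. The pair $(u,b)$ selects one element for each cell. Let $\lambda_{(u,b)}$ equal $2^j$ on the selected elements belonging to equation $j$, and zero on unselected elements. Let the entry of $\mu_{(v,y)}$ be the left-hand side of (\ref{cell}), evaluated from the element, $y$ and $\beta_t(v)$. The formula for the supports follows. Summing the cell equations gives
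\[
\lambda_{(u,b)}^T\mu_{(v,y)}=g\Psi(u,v)+\sum_{i\ {\rm a\ token\ of}\ s}\ \sum_{a\in[M]}g\one[b_i=a]\cdot y_{i,a}.
\]
The double sum contributes nonnegative blocks of order one. This is (\ref{id}).
\endproof

The polytopes of Theorem \ref{main} are those that Theorem \ref{poly} assigns to these data.

\subsection{A signed functional}

The cell equations have no binary solution, because they force $s=-\Psi<0$. The real solution (\ref{sol}) can nevertheless be imitated on any small set of bits. Put
\[
\sigma(u,v)=-\Psi(u,v)-h,\qquad {\cal P}=\{(1+\sigma)^i(1-\sigma)^j\mid i,j\ge0,\ i+j\le D\}.
\]
A {\em short conjunction} is a product of at most $4d$ factors $z_i$ or $1-z_i$.

\begin{thm}\label{func}
For each $(u,v)$ there is a linear functional ${\cal L}_{u,v}$ on the span of the functions of at most $D$ coordinates of $z$, with ${\cal L}_{u,v}(1)=1$, such that for every short conjunction $C$:
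\begin{description}
\item[(a)] ${\cal L}_{u,v}(\viol(\zeta(u,v),\cdot)\,C)=0$.
\item[(b)] ${\cal L}_{u,v}(C)=\sum_{\alpha,\pi}\alpha(u)\beta_{C,\alpha,\pi}(v)\pi(\sigma(u,v))$, where $\alpha$ runs over products of at most $D$ factors $\alpha_t$ or $1-\alpha_t$, $\pi$ runs over ${\cal P}$, and $\beta_{C,\alpha,\pi}\ge0$.
\end{description}
\end{thm}

\proof
Give each group the real count $\gamma$ prescribed by (\ref{sol}), namely $s$ or $h+r_j$. A {\em state} assigns values to some unfrozen tokens. For each equation, it also has a partial matching of pigeons to holes, in which the literal of every matched pigeon is known to be $1$. The weight of a state is the product of the factors
\[
\frac{(\gamma)_a(2h-\gamma)_{a'}}{(2h)_{a+a'}}\qquad\text{and}\qquad\frac1{(H_j)_e}.
\]
The first occurs for each unfrozen group, with $a$ assigned ones and $a'$ assigned zeros. The second occurs for each equation, with $e$ matched pairs.

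A state {\em answers} a token if it assigns it, and answers a hole if it matches it. It answers a pigeon if the literal is known and, when the literal is $1$, the pigeon is matched. Consider a minimal state answering fewer than $D$ such queries, and let $W$ be its weight. We claim that its minimal extensions answering one further query have total weight $W$.

This is trivial if the query is already answered. For a token, it follows from $(\gamma-a)+(2h-\gamma-a')=2h-a-a'$. For a pigeon, first assign its token if necessary, and then sum over the $H_j-e$ free holes.

For a hole, let $W(\ell)$ be the weight after making the literal $\ell$ equal to $1$, with $W(\ell)=0$ if $\ell$ is known to be $0$. The sum of $W(\ell)$ over the tokens of a group is $\gamma W$, and over their negations it is $(2h-\gamma)W$. Since the counts solve (\ref{carry}), the sum over all pigeons is $H_jW$. The unmatched pigeons thus contribute $(H_j-e)W$. Adding a matched pair divides the weight by $H_j-e$. This proves the claim.

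A minimal state for a set of queries contains exactly one minimal state for any given subset. Hence the minimal states for sets of at most $D$ queries form consistent signed distributions of total mass one. Read the remaining bits as
\begin{align*}
z'_{ic}&=\one[\ell_i=1\text{ and the hole of }i\text{ exceeds }c],\\
z''_{ic}&=\one[\text{the pigeon of }c\text{ exceeds }i].
\end{align*}
Every coordinate of $z$ is then determined by one query, so these distributions define ${\cal L}_{u,v}$. In a state answering $i$ and $c$, both brackets of (\ref{cell}) equal $\one[i\text{ is matched to }c]$. This proves (a).

For (b), ${\cal L}_{u,v}(C)$ is a fixed nonnegative combination of products of at most $D$ factors. Each factor is $\zeta_t$, $1-\zeta_t$, $\gamma-i$ or $2h-\gamma-i$, with $0\le i<D$. For the group of $s$, the last two are $h-i\pm\sigma$. For the other groups they are $h-i\pm r_j$. By (\ref{sol}), $r_j=\sum_t\gamma_t\zeta_t+\gamma_0(h+\sigma)$, with $|\gamma_t|\le1$ and $0\le\gamma_0\le1/2$. Since $h-(h+1)/2=T+D$, every factor is a nonnegative combination of $1$, $\zeta_t$, $1-\zeta_t$ and $1\pm\sigma$. Now substitute $\zeta_t=\alpha_t\beta_t$ and $1-\zeta_t=(1-\alpha_t)+\alpha_t(1-\beta_t)$, and expand.
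\endproof

\section{Elimination of the binary variables}

We need two lemmas on product spaces. Both will be used again in \S6.

Let $X=\Sigma^n$, with $\Sigma$ finite. A partial assignment $\kappa$ fixes $|\kappa|$ coordinates. Write $G[\kappa]$ for the average of a function $G$ over the points extending $\kappa$. We call $G:X\to\Sk$ a {\em $\nu$-piece with core $\kappa$} if $|\kappa|\le\nu$, $G$ vanishes at the points not extending $\kappa$, and
\begin{equation}\label{piece}
G[\kappa']\preceq k\tau_{\kappa'}G[\kappa]\quad\text{for all }\kappa'\supseteq\kappa,\qquad
\tau_{\kappa'}=2^{\min\{|\kappa'|-|\kappa|,\,\nu\}}.
\end{equation}
In particular, $G(x)\preceq k2^\nu G[\kappa]$ for all $x$. The pieces with a given core form a convex cone.

\begin{lem}\label{dec}
Let $A_1,\ldots,A_r:X\to\Sk$ with $r\le2^{\nu-2}$, and let $X_0\subseteq X$ have density at least $3/4$. There is $\omega:X\to[0,2]$, supported in $X_0$ and with $\avg\omega=1$, such that each $\omega A_j$ is a sum of $\nu$-pieces $G_{j,\kappa}$, one for each $\kappa$ with $|\kappa|\le\nu$. Also, $\omega I$ is a $\nu$-piece with empty core.
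\end{lem}

\proof
Fix $A=A_j$. We first show that every set $R$ of density at least $2^{-\nu}$ supports a nonzero $\phi\ge0$ for which $\phi A$ is a piece.

Choose $\kappa$ to maximize $2^{-|\kappa|}\one_R[\kappa]$. Then $|\kappa|\le\nu$ and $\one_R[\kappa]\ge2^{-\nu}$. Therefore $\one_R[\kappa']\le\tau_{\kappa'}\one_R[\kappa]$ for all $\kappa'\supseteq\kappa$. Let $R'$ be the set of points of $R$ that extend $\kappa$.

Suppose that no probability vector $\phi$ on $R'$ makes $\phi A$ satisfy (\ref{piece}). Strict separation from a product of semidefinite cones gives $Z_{\kappa'}\succeq0$ such that $\langle A(x),Z\rangle<\langle A(x),Z_x\rangle$ for all $x\in R'$, where
\[
Z=k\sum_{\kappa'\supseteq\kappa}\tau_{\kappa'}Z_{\kappa'},\qquad
Z_x=\sum_{\kappa\subseteq\kappa'\subseteq x}|\Sigma|^{|\kappa'|-|\kappa|}Z_{\kappa'}.
\]
The range of $Z_x$ lies in that of $Z$, and $Z_x\not\preceq Z$. Hence $\tr(Z^+Z_x)>1$, where $Z^+$ is the pseudoinverse. But
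\[
\avg_{x\in R'}Z_x=\sum_{\kappa'}\frac{\one_R[\kappa']}{\one_R[\kappa]}Z_{\kappa'}\preceq Z/k,
\]
and $\tr(Z^+Z)\le k$. This contradiction proves that $\phi$ exists.

Let ${\cal K}_j$ be the cone generated by one such $\phi$ for each $R$. Let ${\cal K}_0$ be generated by the indicators of the subsets of $X_0$ that have density at least $1/2$ in $X$. These cones are polyhedral. If their intersection were $\{0\}$, we could write the constant function $-1$ as $\sum_{j=0}^r\psi_j$, with $\psi_j$ in the dual cone of ${\cal K}_j$. The set $\{\psi_j<0\}$ contains the support of no generator of ${\cal K}_j$. Its density is thus less than $2^{-\nu}$ for $j\ge1$, and less than $3/4$ for $j=0$. These sets do not cover $X$, a contradiction.

Take a nonzero $\omega$ in the intersection, with $\avg\omega=1$. Membership in ${\cal K}_0$ gives $\omega\le2$. Membership in ${\cal K}_j$ gives the decomposition, after merging pieces with equal cores.
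\endproof

\begin{lem}\label{conc}
Let $\Sigma=[m]\times\Omega$, for any integer $m$ and finite set $\Omega$. For $i\in[n]$ and $a\in[m]$, let $f_{i,a}:\Omega\to\R$ be independent random functions with $\E f_{i,a}=0$ pointwise and $\avg|f_{i,a}|\le C$ always. For $x_i=(a_i,p_i)$, put $f_S(x)=\prod_{i\in S}f_{i,a_i}(p_i)$. Let $G$ be a fixed piece with core $\kappa$, let $q\ge2$, and assume $m\ge q(64k^3Cn)^2$. With probability at least $1-2^{-q}$, there are $\epsilon_S\ge0$ such that
\[
\pm(Gf_S)[\kappa]\preceq\epsilon_SG[\kappa],\qquad\sum_S\epsilon_S\le1/4,
\]
where $S$ runs over the nonempty sets of coordinates not fixed by $\kappa$.
\end{lem}

\proof
All values of $G$ have range within that of $G[\kappa]$. So we may compress to this range and assume $G[\kappa]=I$. By (\ref{piece}), each entry of $(Gf_S)[\kappa]$ has the form
\[
m^{-|S|}\sum_{a\in[m]^S}\ \avg_{p\in\Omega^S}\ h_a(p)\prod_{i\in S}f_{i,a_i}(p_i),\qquad|h_a|\le k2^{|S|}.
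\]
By Jensen's inequality, its $L^q$ norm does not decrease when we subtract an independent copy from each $f_{i,a}$. We may then multiply each difference by an independent random sign without changing its law. Given the differences, we obtain a multilinear polynomial of degree $|S|$ in the signs. It has $m^{|S|}$ coefficients, each of absolute value at most $k(4C/m)^{|S|}$.

Bonami's inequality \cite{od} states that such a polynomial satisfies $\|\cdot\|_q\le(q-1)^{|S|/2}\|\cdot\|_2$. So the entry has $L^q$ norm at most $k\delta^{|S|}$, where $\delta=4C\sqrt{q/m}\le1/(16k^3n)$. Let $\epsilon_S$ be the sum of the absolute values of the entries. Then $\|\sum_S\epsilon_S\|_q\le k^3((1+\delta)^n-1)\le1/8$. Markov's inequality completes the proof.
\endproof

We return to $n$ and $M=n^{11}$ from \S4.

\begin{lem}\label{inner}
Let $A_1,\ldots,A_r:[M]^n\to\Sk$ with $r\le2^{d-2}$. For at least $3/4$ of the tables $y$, there is a real function $\tilde\omega$ on $[M]^n$ such that the map
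\[
({\cal T}F)(z)=2^n\avg_b\ \tilde\omega(b)F(b)\one[y_b=z]
\]
satisfies ${\cal T}A_j=\sum_CA_{j,C}\,C$ and ${\cal T}1=\frac12+\sum_Ca_C\,C$. Here $C$ runs over the short conjunctions, $A_{j,C}\in\Sk$ and $a_C\ge0$.
\end{lem}

\proof
Apply Lemma \ref{dec} with $\nu=d$ and $X_0=X=[M]^n$. Including $\omega I$, there are at most $(4nM)^d$ pieces, and they do not depend on $y$. Let $y$ be uniform. Put $\chi_S(b)=\prod_{i\in S}(-1)^{y_{i,b_i}}$ and $\chi=\chi_{[n]}$. Use Lemma \ref{conc} with $|\Omega|=1$, $f_S=\chi_S$ and $q=3+d\log_2(4nM)$. Its conclusion holds for all pieces at once with probability at least $7/8$.

Let $W$ be spanned by the products of an entry of a piece with a function of at most $n-3d$ coordinates. Let ${\rm pr}$ be the orthogonal projection onto $W$. Since $\E\chi(b)\chi(b')=\one[b=b']$,
\[
\E\avg({\rm pr}\,\chi)^2=M^{-n}\dim W\le k^2(4nM)^dn^{3d}M^{-3d}.
\]
With probability at least $7/8$, the average is at most eight times this bound. Fix $y$ in both events, and put $\psi=1-\chi\cdot{\rm pr}\,\chi$ and $\tilde\omega=\psi\omega$.

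Let $G$ be a piece with core $\kappa$. We have $\psi\chi_S=(\chi-{\rm pr}\,\chi)\chi_{[n]\setminus S}$, so $(\psi G\chi_S)[\kappa]=0$ whenever $|S|\ge3d$. By Cauchy--Schwarz,
\[
|\psi-1|[\kappa]\le\big(M^d\avg({\rm pr}\,\chi)^2\big)^{1/2}\le3k2^dn^{-7d/2}.
\]
Hence $\pm((\psi-1)G\chi_S)[\kappa]\preceq3k^24^dn^{-7d/2}G[\kappa]$ for every $S$. There are at most $n^{3d}$ sets with $|S|<3d$, and the sum of these coefficients over them is at most $1/4$.

Let $C_\kappa(z)$ indicate that $z$ agrees with the table entries to which $\kappa$ points. Fourier expansion in the other coordinates gives
\[
2^n\avg_b\psi(b)G(b)\one[y_b=z]=(2/M)^{|\kappa|}C_\kappa(z)\Big(G[\kappa]+\sum_{|S|<3d}(-1)^{z(S)}H_S\Big).
\]
By the two estimates, $\pm H_S\preceq\epsilon'_SG[\kappa]$ for numbers $\epsilon'_S\ge0$ with sum at most $1/2$. The bracket equals
\[
\Big(1-\sum_S\epsilon'_S\Big)G[\kappa]+\sum_S\big(\epsilon'_SG[\kappa]+(-1)^{z(S)}H_S\big).
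\]
Each term is positive semidefinite and depends on fewer than $3d$ bits. Summing over the pieces of $\omega A_j$ proves the first assertion. Taking $G=\omega I$ proves the second.
\endproof

Combining these results yields the following corollary.

\begin{cor}\label{refute}
Let $P$ be the polytope of \S4. Suppose that a set $P'$ as in Corollary \ref{fact} has a formulation of order $k$ and size $r\le2^{d-2}-N$. Then there is a set ${\cal U}_0\subseteq{\cal U}$ of density at least $3/4$ and an identity
\begin{equation}\label{ref}
1+\sum_{j=1}^{r'}\langle A_j(u),B_j(v)\rangle\,\pi_j(\sigma(u,v))=0\qquad\text{for all }u\in{\cal U}_0\text{ and all }v,
\end{equation}
with $r'\le2^{d^2-2}$, $A_j(u),B_j(v)\in\Sk$ and $\pi_j\in{\cal P}$.
\end{cor}

\proof
Corollary \ref{fact} and Theorem \ref{inst} give
\[
\viol(\zeta(u,v),y_b)-\epsilon_{v,y}=\sum_{\ell\le r+N}\langle A_\ell(u,b),B_\ell(v,y)\rangle.
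\]
For each $u$, apply Lemma \ref{inner} to the functions $A_\ell(u,\cdot)$. By averaging, one table $y$ works for a set ${\cal U}_0$ of density at least $3/4$. Fix this table. For $u\in{\cal U}_0$ and all $v,z$, applying ${\cal T}$ yields
\[
(\viol(\zeta(u,v),z)-\epsilon_{v,y})\Big(\frac12+\sum_Ca_C(u)C(z)\Big)=\sum_{\ell,C}\langle A_{\ell,C}(u),B_\ell(v,y)\rangle C(z).
\]
Now apply ${\cal L}_{u,v}$. The terms containing $\viol$ vanish by Theorem \ref{func}(a). Move the other terms to the right, divide by $\epsilon_{v,y}/2$, and expand by Theorem \ref{func}(b). This gives (\ref{ref}) with at most $2^d(2n+1)^{4d}(2T+1)^D(D+1)^2=2^{O(d\log d)}$ terms.
\endproof

\section{Combination with a geometric estimate}

We now show that (\ref{ref}) is impossible. A {\em random curve} has independent coefficients, uniform in their ranges. Let $\rho^w_\varphi$ be $2kK$ times the indicator of slice $w$. Then $\avg_{\cal G}\rho^w_\varphi\le2k$. Integrating over $c_0$ shows that $\E\rho^0_\varphi(p)=1$ for every $p\in{\cal G}$.

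\subsection{One curve}

The next lemma says that a block of order $k$ cannot distinguish the slices of a typical curve. It is the only step that fails for order $k+1$, where one can take $A(p)=\hat p\hat p^T$.

\begin{lem}\label{geo}
There is $c=c(k)>0$ with the following property. For any $A:{\cal G}\to\Sk$, let
\[
\Delta_A(\varphi)=\sup_{w,B}\big|\avg_p(\rho^w_\varphi(p)-\rho^0_\varphi(p))\langle A(p),B\rangle\big|,
\]
where $0\le w\le D$, and $B\in\Sk$ satisfies $\langle A(p),B\rangle\le1$ on the slab of $\varphi$. Then $\E\Delta_A\le K^{-c}$ for a random curve.
\end{lem}

\proof
Since $D=K^{o(1)}$, it suffices to treat one $w\ge1$. Extend functions on ${\cal G}$ by zero, and write
\[
Z_w(f)=\frac1K\sum_{\xi=1}^Kf(\xi,\lfloor\varphi(\xi)\rfloor+\Gamma w),\qquad Z=Z_w-Z_0.
\]
The average in the lemma is $2kZ(\langle A,B\rangle)$.

{\it Step 1: a fixed function.} Put $f_\xi(t)=f(\xi,\lfloor t\rfloor)$, $n_\xi=\|f_\xi\|_{L^2(\R)}$ and $\gamma=\Gamma w$. Let $H_{\xi\xi'}(s)=\int f_\xi(t+s)f_{\xi'}(t)\,dt$, so that $|H_{\xi\xi'}|\le n_\xi n_{\xi'}$. Extending the integral over $c_0$ to all of $\R$ gives
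\[
\E Z(f)^2\le\frac1{2kK^3}\sum_{\xi,\xi'}\E\big[2H_{\xi\xi'}(s)-H_{\xi\xi'}(s+\gamma)-H_{\xi\xi'}(s-\gamma)\big],
\]
where $s=\varphi(\xi)-\varphi(\xi')$. For $\xi\ne\xi'$, given $c_2,\ldots,c_{k-1}$, the number $s$ is uniform on an interval of length $|\xi-\xi'|$. The corresponding term is therefore at most $4\gamma n_\xi n_{\xi'}/|\xi-\xi'|$. A diagonal term is at most $4n_\xi^2$. Since $\sum_\xi n_\xi^2=K^2\avg f^2$, we obtain
\begin{equation}\label{l2}
\E Z(f)^2\le O(\gamma K^{-1}\log K)\avg f^2\le K^{-3/4}\avg f^2.
\end{equation}

{\it Step 2: multiples of a fixed function.} Let $f\ge0$, and order ${\cal G}$ by decreasing value of $f$. Every initial segment is a disjoint union of dyadic intervals in this order, with at most one of each length. For each length, (\ref{l2}) gives $\E\sum_IZ(\one_I)^2\le K^{-3/4}$. Hence the expected maximum of $|Z|$ over indicators of initial segments is at most $(2\log_2K+1)K^{-3/8}\le K^{-1/3}$.

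If $0\le\beta f\le1$ on the slab, then $Z(\beta f)=\int_0^1Z(\one[\beta f>t])\,dt$. Thus
\begin{equation}\label{mult}
\E\sup\{|Z(\beta f)|\mid\beta\ge0,\ \beta f\le1\text{ on the slab}\}\le K^{-1/3}.
\end{equation}

{\it Step 3: a small set.} Put $R=K^{1/(6k)}$ and $\theta=R^{-1/(4k^2)}$. Let $C\subseteq{\cal G}$ have density at most $1/R$. Suppose $Z_w(\one_C)\ge\theta$. Greedy selection then gives at least $(\theta K/2)^k$ ordered $k$-tuples of points of $C$ on slice $w$ whose first coordinates are pairwise at least $\theta K/(8k)$ apart.

For such first coordinates, the Vandermonde determinant shows that the joint density of $\varphi(\xi_1),\ldots,\varphi(\xi_k)$ is at most $K^{-k}(8k/\theta)^{k(k-1)/2}$. The expected number of tuples is at most $|C|^k$ times this bound. By Markov's inequality,
\begin{equation}\label{tail}
\Pr[Z_w(\one_C)\ge\theta]\le R^{-k}(8k/\theta)^{k^2}=O(R^{-k+1/4}).
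\end{equation}
The same bound holds for $Z_0$.

{\it Step 4: all matrices $B$.} Write $A(p)$ and $B$ as sums of $k$ rank-one positive semidefinite matrices. Each of the resulting $k^2$ terms is at most $1$ on the slab. So it suffices to treat the functions $(b^Ta(p))^2$, where $a:{\cal G}\to\R^k$ is fixed and $b\in\R^k$ is arbitrary.

We use the weak cutting lemma \cite{cla,mat}. Given a finite multiset of hyperplanes in $\R^{k-1}$, any simplex can be divided into $O((R\log R)^{k-1})$ simplices, the interior of each meeting at most a fraction $1/R$ of the hyperplanes. Apply it to the hyperplanes $b^Ta(p)=0$ on each facet of the unit $\ell_1$ ball. We obtain a cover of $\R^k$ by $O(R^{k-1/2})$ simplicial cones. For each cone, the set $C$ of points $p$ for which $b^Ta(p)$ takes both signs on the cone has density at most $1/R$.

Let $b_1,\ldots,b_k$ generate one of these cones, and let $b=\sum_i\beta_ib_i$ with $\beta_i\ge0$. Then
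\[
(b^Ta)^2=\one_C\,(b^Ta)^2+\sum_{i,j}\beta_i\beta_j\,\one_{{\cal G}\setminus C}\,|b_i^Ta|\,|b_j^Ta|.
\]
All terms are nonnegative, so each is at most $1$ on the slab. The first contributes at most $\max\{Z_0(\one_C),Z_w(\one_C)\}\le1$ to $|Z|$. The others are multiples of fixed functions. Summing (\ref{tail}) and (\ref{mult}) over the cones bounds the expected supremum by
\[
\theta+O(R^{k-1/2}R^{-k+1/4})+O(R^kK^{-1/3})=O(K^{-1/(24k^3)}).
\]
The lemma follows with $c=1/(25k^3)$.
\endproof

\subsection{Many curves}

The error in Lemma \ref{geo} is small compared with the maximum of a function on the slab. It need not be small compared with the mean. To handle this, we fix a few coordinates of $u$ so as to capture the maximum, and extrapolate in a coordinate that remains free.

\begin{thm}\label{none}
For large $d$, there is no identity of the form described in Corollary \ref{refute}.
\end{thm}

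\proof
Suppose that there is one. Set $A_j=0$ outside ${\cal U}_0$. Apply Lemma \ref{dec} on ${\cal U}$, with $\nu=d^2=L-1$ and $X_0={\cal U}_0$. Let $A_0=I$, $B_0=I/k$ and $\pi_0=1$, and regard $\omega A_0$ as a single piece with empty core. Writing $f_j=\omega\langle A_j,B_j(v)\rangle$, we have
\begin{equation}\label{zero}
\sum_{j=0}^{r'}f_j\,\pi_j(\sigma)=0\qquad\text{on all of }{\cal U}.
\end{equation}

Let $v$ consist of independent random curves. Call a partial or full assignment {\em admissible} if $p_l$ lies in the slab of $\varphi_{l,a_l}$ for every assigned $l$. For a core $\kappa$ with coordinate set $S$, let $l(S)$ be the least index outside $S$. It exists because $|S|<L$. Put $\rho^w_l(u)=\rho^w_{\varphi_{l,a_l}}(p_l)$ and
\[
\Phi_{\kappa,w}(F)=\Big(F\,\rho^w_{l(S)}\prod_{l\notin S,\ l\ne l(S)}\rho^0_l\Big)[\kappa].
\]
If $\kappa$ is admissible, this is a nonnegative measure on admissible points, with mass at most $(2k)^L=K^{o(1)}$.

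{\it Selection of cores.} For each $j$ and $S$, consider the matrices $G_{j,\kappa}[\kappa]$ for admissible $\kappa$ with coordinate set $S$. Among them, select a basis of their linear span with the largest absolute determinant, breaking ties by a fixed rule. It has at most $k^2$ members. By Cramer's rule, every matrix considered is a combination of the selected ones with coefficients in $[-1,1]$. It is therefore at most their sum in the semidefinite order. The selection depends only on the curves $\varphi_{l,a}$ with $l\in S$.

Let ${\cal S}$ be the list of all selected cores, with repetitions. It has at most $(r'+1)2^Lk^2=K^{o(1)}$ positions, and it contains the empty core. We now choose $v$ so that two estimates hold.

{\it The first estimate.} Apply Lemma \ref{conc} to the functions $\rho^0_{\varphi_{l,a}}-1$, with $C=2k+1$. There are $2^{O(d^5)}$ pieces, so $q=O(d^5)$ suffices for a union bound. The requirement on $m$ is then $O(d^9)$, which $m=d^{10}$ meets. Expanding the product of the $\rho^0_l$ shows that, with probability at least $3/4$,
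\begin{equation}\label{first}
\Phi_{\kappa,0}(G_{j,\kappa})\succeq\tfrac12G_{j,\kappa}[\kappa]\qquad\text{for all pieces}.
\end{equation}

Let $f_j^*$ be the maximum of $f_j$ on admissible points, or zero if there are none. At an admissible point, only one core can contribute for each $S$, and that core is admissible. Use $G_{j,\kappa}(u)\preceq k2^\nu G_{j,\kappa}[\kappa]$, the selection property, (\ref{first}) and $G_{j,\kappa}\preceq\omega A_j$, in this order. We get
\begin{equation}\label{low}
f_j^*\le k2^{\nu+1}\sum_{\kappa\in{\cal S}}\Phi_{\kappa,0}(f_j).
\end{equation}
Also, (\ref{first}) for $\omega I$ shows that $f_0^*>0$.

{\it The second estimate.} Fix $j$ and a position of ${\cal S}$, with coordinate set $S$, and let $l=l(S)$. Condition on all curves other than $\varphi_{l,1},\ldots,\varphi_{l,m}$. This determines the core $\kappa$ in that position, if there is one.

Fix all the entries of $u$ except $p_l$. Then $\omega A_j$ becomes a function $A:{\cal G}\to\Sk$ that does not depend on the remaining random curves. For every $w$, the difference $|\Phi_{\kappa,w}(f_j)-\Phi_{\kappa,0}(f_j)|$ is at most $f_j^*$ times a weighted sum of the corresponding numbers $\Delta_A(\varphi_{l,a_l})$. This is valid whatever $B_j(v)$ is, because $\Delta_A$ takes a supremum over $B$. The weights are determined by the conditioning and sum to at most $(2k)^L$. By Lemma \ref{geo}, the weighted sum has expectation at most $K^{-c+o(1)}$. Markov's inequality and a union bound give, with probability $1-o(1)$,
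\begin{equation}\label{second}
|\Phi_{\kappa,w}(f_j)-\Phi_{\kappa,0}(f_j)|\le K^{-c/2}f_j^*\qquad\text{for all }j,\ w\text{ and }\kappa\in{\cal S}.
\end{equation}
Fix $v$ satisfying (\ref{first}) and (\ref{second}).

{\it Extrapolation.} For $\kappa\in{\cal S}$, let $w_l$, $l\in S$, be the slices containing its points. Put
\[
\sigma_{\kappa,w}=-h-1-w^2-\sum_{l\in S}w_l^2,\qquad w=0,\ldots,D.
\]
By (\ref{slice}), $\sigma=\sigma_{\kappa,w}+O(LD/\Gamma)$ on the support of $\Phi_{\kappa,w}$. For fixed $\kappa$, the $\sigma_{\kappa,w}$ are distinct integers of absolute value $\poly(d)$. Lagrange interpolation gives numbers $\gamma_{\kappa,w}$, of absolute value at most $\poly(d)^D=K^{o(1)}$, such that
\[
\sum_{w=0}^D\gamma_{\kappa,w}\pi(\sigma_{\kappa,w})=\pi(0)=1\qquad\text{for all }\pi\in{\cal P}.
\]
On the range in question, $|\pi|$ and $|\pi'|$ are also at most $K^{o(1)}$.

Define $\Phi=\sum_{\kappa\in{\cal S}}\sum_w\gamma_{\kappa,w}\Phi_{\kappa,w}$. Replace $\sigma$ by $\sigma_{\kappa,w}$, and then use (\ref{second}) and (\ref{low}). For every $j$,
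\begin{align*}
\Phi(f_j\pi_j(\sigma))&\ge\sum_{\kappa\in{\cal S}}\Phi_{\kappa,0}(f_j)-K^{o(1)}(\Gamma^{-1}+K^{-c/2})f_j^*\\
&\ge\Big(\frac1{k2^{\nu+1}}-K^{-1/8+o(1)}-K^{-c/2+o(1)}\Big)f_j^*.
\end{align*}
The bracket is positive, since $2^\nu=K^{o(1)}$. So $\Phi$ is nonnegative on every term of (\ref{zero}) and positive on the term $j=0$. This is a contradiction.
\endproof

\subsection{Proofs of the main results}

\noindent{Proof of Theorem \ref{main}.}
Take the polytope given by Theorems \ref{poly} and \ref{inst}. Since $d\le N\le t\le\poly(d)$, its vertices have bit length $\poly(N)$ and (a) holds. By Theorem \ref{poly}(b), every $P'$ in (c) has $\inf_{P'}x(\supp\mu_j)>0$ for all $j$. Corollary \ref{refute} and Theorem \ref{none} show that a formulation of $P'$ of order $k$ has size greater than $2^{d-2}-N$. This is at least $2^{N^{c_k}}$ for some $c_k>0$. So (c) holds, and (b) is the case $P'=P$.
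\endproof

\noindent{Proof of Corollary \ref{qp}.}
A convex quadratic or second-order cone constraint in $s$ variables has a formulation of order two and size $O(s)$. This proves (a).

For (b), every $(x,w)\in Q$ satisfies $c^Tx+q(x,w)\ge\min_{x'\in P}c^Tx'$ for all $c$. Separation gives $x\in P$, and $c=0$ gives $q(x,w)\ge0$. Now choose $c$ that exposes a vertex of $P$. A convex quadratic program with finite value attains its minimum. Any minimizer must lie above that vertex and have $q=0$. By convexity, $P$ is the projection of $\{(x,w)\in Q\mid q(x,w)\le0\}$, and (a) applies.
\endproof

\section{Concluding remarks}

We have shown that the block order gives a strict hierarchy on integral polytopes, with a gap of the form $\poly(N)$ against $2^{N^{\Omega(1)}}$ between orders $k+1$ and $k$, for every fixed $k\ge2$. Thus no general method can lower the order of an exact formulation from three to two at polynomial cost, even when the set described is a polytope. The result concerns one formulation that serves all linear costs. It places no limit on reformulations that are recomputed for each objective, as in \cite{wu}.

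The construction of \S3 cannot separate orders one and two. If all blocks in Theorem \ref{poly} have order at most two, then by \cite{bn} the constraint $U+\theta I\succeq0$ can be relaxed to a small linear system that implies $U+(\theta+\delta/2)I\succeq0$ on $\Pi$. The same proof, with $\Lambda$ doubled, then gives an exact linear formulation of polynomial size.

Our polytopes use exponentially many units between consecutive scales. We do not know whether the hierarchy of fixed orders is also strict for $0/1$ polytopes, or for polytopes of fixed dimension.

\end{document}
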